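# Finite termination and the number of legs in the sequential homotopy method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sequential homotopy method follows a path of backward Euler steps of increasing size and begins a new leg when it cannot proceed. We ask how many legs are needed if each is followed until its regularized Hessian ceases to be positive definite. For nondegenerate nonconvex problems with nonlinear equality constraints and a sufficiently large fixed augmentation parameter, we prove that almost every nearly feasible starting point reaches a strict local minimizer in finitely many legs. For a random start, the number of legs is polynomially bounded with high probability and has a Gaussian tail, whose order is sharp. Variable bounds are covered if certain changes of the active set are followed by a small random perturbation. In contrast, stopping short of the loss of definiteness by any fixed safety factor can require exponentially many legs.

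## 1. Introduction

We consider optimization problems

$$
\min \phi(x)\quad\text{over } x\in C\quad\text{subject to } c(x)=0, \tag{1.1}
$$

where $\phi:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$ are three times continuously differentiable and $C=\{x\mid x^{\mathrm l}\le x\le x^{\mathrm u}\}$. The bounds $x^{\mathrm l}<x^{\mathrm u}$ may be infinite, and $m=0$ is allowed.

The sequential homotopy method of Potschka and Bock [12] solves (1.1) by continuation in the size of a projected backward Euler step for a gradient/antigradient flow. Pearson and Potschka [11] extended it to inexact linear algebra and analyzed preconditioners for the resulting double saddle-point systems. As described in [11, Sec. 2], a homotopy leg either extends to infinite stepsize or stops, in which case its endpoint starts the next leg. The block-diagonal preconditioner of [11] supplies a natural place to stop, because it requires a positive definite second Schur complement $S_2$. This suggests our question: *if every leg is followed for as long as $S_2$ is positive definite, how many legs are there?*

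Earlier results do not give a finite answer. The flow analysis in [12] obtains convergence of the residuals under differential inequalities assumed along the trajectory. The subproblems are of the type used in the proximal method of multipliers [14], and Xie and Wright [15] bound the number of steps a related method needs to reach approximate critical points. The proximal point method almost surely avoids strict saddles when its stepsizes stay uniformly below the reciprocal of a Lipschitz constant. This was shown for constant steps by Lee et al. [8] and for variable steps by Muşat and Boumal [9]; see [2, 6] for nonsmooth and primal-dual counterparts. These avoidance results are asymptotic and exclude steps with a singular Jacobian. Du et al. [4] showed that randomly initialized gradient descent can need exponential time to pass a chain of saddles, for which the usual remedies are added noise [7] or explicit use of negative curvature [10]. Probability-one homotopies [1] continue through turning points, but need not end at a minimizer.

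We show that the number $N$ of legs is almost surely finite and that the last leg converges to a strict local minimizer. Without bounds, a start drawn uniformly from a cube of side $r$ satisfies

$$
\Pr(N>k)\le r^{-(n+m)}e^{-k^2/(4b)}\qquad\text{for } k\ge 20\,b\,(n+m)\log\rho,
$$

where $\rho$ is the augmentation parameter and $b$ is polynomial in $\rho$ and the problem constants. No accuracy tolerance enters. For comparison, a fixed stepsize below the definiteness threshold remains near a quadratic saddle for $k$ steps with a probability that decays only exponentially in $k$.

The proof exploits the singularity at the end of a leg. It determines the stepsize from the endpoint alone, so the restart map has an explicit inverse. The Jacobian determinant of this inverse is bounded by a multiple of the residual. Starting points that spend many legs near saddles therefore occupy very little volume.

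Section 2 defines the legs and relates them to $S_2$. Section 3 establishes convergence, and Section 4 bounds the number of legs. Section 5 shows that the Gaussian order is attained and that a fixed safety factor destroys the polynomial bound.

## 2. Legs of the sequential homotopy method

As in [11], we take the primal inner product to be diagonal. After a linear change of variables, both inner products are then Euclidean. We write $z=(x,y)$, $t=\Delta t$, and

$$
L^\rho(x,y)=\phi(x)+y^Tc(x)+\tfrac\rho2\|c(x)\|^2 .
$$

For a reference point $\hat z=(\hat x,\hat y)\in C\times\mathbb R^m$, the homotopy is

$$
x=P_C\bigl(\hat x-t\nabla_xL^\rho(x,y)\bigr),\qquad y=\hat y+t\,c(x), \tag{2.1}
$$

where $P_C$ is the projection onto $C$. For a solution with $t>0$ we abbreviate $c=c(x)$ and set

$$
p=y+\rho c=\hat y+(\rho+t)c,\qquad g=\frac{\hat x-x}{t},\qquad R=\bigl(\|g\|^2+\|c\|^2\bigr)^{1/2}.
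$$

Thus $\|z-\hat z\|=tR$. With the normal cone $N_C$, the first equation of (2.1) reads

$$
g-\nabla_xL^0(x,p)\in N_C(x). \tag{2.2}
$$

Critical points of (1.1) are the pairs $(x,p)$ that satisfy (2.2) with $g=0$ and $c=0$.

Let $\mathbb F$ be the set of indices at which $x$ lies strictly between its bounds. Let $\mathbb J\supseteq\mathbb F$ be the set at which the vector in (2.2) vanishes. With $G=c'(x)$, $H=\nabla^2_{xx}L^0(x,p)$, and a *safety factor* $\sigma\in[\frac12,1]$, define

$$
Q_\sigma(z,t)=\frac\sigma t\,I+H+(\rho+t)G^TG .
$$

We call a solution *admissible* if the principal submatrix $[Q_\sigma]_{\mathbb J}$ is positive definite or empty. The case of main interest is $\sigma=1$.

**Remark 1.** In the optimal control setting of [11], $H$ is block-diagonal with respect to controls and states. In the notation of that paper, with the controls restricted to $\mathbb J$, we have $A_2=(\rho+t)^{-1}I$ and

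$$
[Q_1]_{\mathbb J}=\operatorname{diag}(A_1,A_3)+\begin{pmatrix}B_1&B_2^T\end{pmatrix}^TA_2^{-1}\begin{pmatrix}B_1&B_2^T\end{pmatrix}.
$$

If $A_1\succ0$, the leading block is positive definite. By the Woodbury identity, its Schur complement is $A_3+B_2(A_2+B_1A_1^{-1}B_1^T)^{-1}B_2^T=S_2$. Admissibility for $\sigma=1$ is therefore exactly the condition $S_2\succ0$.

The solutions of (2.1) correspond to the stationary points on $C$ of

$$
f_t(x)=\tfrac12\|x-\hat x\|^2+tL^{\rho+t}(x,\hat y),
$$

whose Hessian is $tQ_1$ for $t>0$ and $I$ for $t=0$. We use the following case of Robinson's theorem [13]. If the Hessian at a stationary point is positive definite on the indices with vanishing partial derivative, then that point has a locally unique continuation, which is Lipschitz in $t$.

Along such a continuation $\mathbb J$ can locally only shrink, so admissibility is an open condition. Hence there is a unique maximal locally Lipschitz curve $z(t)$, $0\le t<t^*$, with $z(0)=\hat z$ that consists of admissible solutions for $t>0$. We call it the *leg* from $\hat z$.

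If $t^*=\infty$, the method terminates with this leg. Otherwise the next leg starts at a *restart point*, which is any accumulation point of $z(t)$ as $t\uparrow t^*$. A restart point solves (2.1) with $t=t^*$ and satisfies

$$
[Q_\sigma]_{\mathbb F}\succeq0,\qquad [Q_\sigma]_{\mathbb J}\not\succ0. \tag{2.3}
$$

The first property follows by taking limits. If the second failed, the local continuation through the restart point would meet the leg and extend it beyond $t^*$. We denote the total number of legs by $N$.

We collect all problem constants in one number $\Lambda\ge2$. Fix $\phi_0\in\mathbb R$ and let

$$
\mathcal D=\{x\in C\mid \phi(x)\le\phi_0+1,\ \|c(x)\|\le1/\Lambda\}.
$$

**Assumption 2.1.**

* **(A1)** We have $\phi\ge\phi_0-\Lambda$ on $\mathcal D$. The derivatives of $\phi$ and $c$ of orders one to three have norm at most $\Lambda$ on the convex hull of $\mathcal D$.
* **(A2)** If $x\in\mathcal D$ and $p,g$ satisfy (2.2), then $\|p\|\le\Lambda(1+\|g\|)$. If also $R\le1/\Lambda$, there is a critical point $(x^*,y^*)$ with $x^*\in\mathcal D$ and $\|x-x^*\|+\|p-y^*\|\le\Lambda R$.
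* **(A3)** The $x$-components of distinct critical points in $\mathcal D\times\mathbb R^m$ are at least $1/\Lambda$ apart. At each such point, the free variables have distance at least $1/\Lambda$ from their bounds, the other variables satisfy $|\partial_{x_i}L^0|\ge1/\Lambda$, and the free columns of $G$ satisfy $G_{\mathbb F}G_{\mathbb F}^T\succeq\Lambda^{-2}I$. Moreover, the point is of one of two types:
  * a *minimizer*, for which $[H+\Lambda G^TG]_{\mathbb F}\succeq I/\Lambda$;
  * a *saddle*, for which some unit vector $v$ supported on $\mathbb F$ satisfies $Gv=0$ and $v^THv\le-1/\Lambda$.

By the second-order optimality conditions, points of the first type are strict local minimizers, and points of the second type are not local minimizers.

**Remark 2.** Assumption 2.1 quantifies the usual nondegeneracy conditions. Suppose that $\{x\in C\mid\phi\le\phi_0+1,\ \|c\|\le\delta\}$ is compact for some $\delta>0$, that its feasible points satisfy the linear independence constraint qualification, and that its critical points are strictly complementary with nonsingular reduced Hessians. Then the assumption holds for all large $\Lambda$.

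Indeed, (A1) follows from compactness. Counterexamples to the first part of (A2) with $\Lambda\to\infty$ would yield, after normalizing $p$, a feasible point at which $G_{\mathbb F}^T$ has a nontrivial kernel. Counterexamples to the second part would accumulate at a critical point, where strict complementarity and the inverse function theorem give the required estimate. That estimate also shows that the critical points are isolated, hence finite in number. Property (A3) then follows from Finsler's lemma.

Throughout Sections 3 and 4, Assumption 2.1 holds. The constants $K_i$ and those implied by $O(\cdot)$ are bounded by fixed powers of $\Lambda$, independently of $n,m,\rho,\sigma$. We assume $\rho\ge\rho_0$, where $\rho_0$ is a sufficiently large fixed power of $\Lambda$. Starting points are taken from

$$
Z_0=\{(x,y)\mid x\in C,\ \phi(x)\le\phi_0,\ \rho\|c(x)\|^2\le1,\ \|y\|\le\Lambda\},
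$$

which has nonempty interior if some feasible point has $\phi<\phi_0$.

## 3. Convergence of the sequence of legs

We begin with solutions that have a small residual.

**Lemma 3.1.** *There is $\varepsilon\in(0,1/\Lambda]$ with $1/\varepsilon=O(1)$ and the following property. Consider a solution of (2.1) with $x\in\mathcal D$ and $R\le\varepsilon$, and let $x^*$ be given by (A2). Then $x$ and $x^*$ have the same active bounds, and $\mathbb J=\mathbb F$. If $x^*$ is a minimizer, the solution is admissible. If $x^*$ is a saddle and $[Q_\sigma]_{\mathbb F}\succeq0$, then $t\le2\Lambda$.*

*Proof.* By (A2), $\|y^*\|\le\Lambda$. Hence $x$, $G$, $H$, and the vector in (2.2) differ by $O(\varepsilon)$ from their values at the critical point. For small $\varepsilon$, the margins in (A3) give the first assertion.

Near a minimizer, $[H+\Lambda G^TG]_{\mathbb F}$ remains positive definite, and $\rho\ge\Lambda$ gives admissibility. Near a saddle, we project $v$ onto $\ker G_{\mathbb F}(x)$ and normalize, which changes it by $O(\varepsilon)$. The resulting vector satisfies $0\le v^TQ_\sigma v\le1/t-1/(2\Lambda)$. ∎

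Set $K_0=18\Lambda^4+1$ and $T=16\Lambda/\varepsilon^2$.

**Lemma 3.2.** *Let $\hat x\in\mathcal D$, $\|\hat y\|\le K_0$, and $L^\rho(\hat z)\le\phi_0+\frac34$. Along the leg from $\hat z$,*

$$
\phi(x)\le\phi_0+\tfrac78,\qquad\rho\|c\|^2\le8\Lambda,\qquad t\|g\|^2\le4\Lambda. \tag{3.1}
$$

*If $t^*=\infty$, the leg converges to a minimizer $(x^*,y^*)$. Otherwise a restart point exists, and each restart point satisfies*

$$
\frac1{72\Lambda^5}\le t^*<T,\qquad R=O(1),\qquad\|p\|\le K_0-1,\qquad\|y\|\le\max\{\|\hat y\|,K_0-1\}.
$$

*Proof.* Let $W(t)=f_t(x(t))/t$, extended continuously by $W(0)=L^\rho(\hat z)$. Each coordinate of $x(t)$ either is locally constant or has vanishing partial derivative in $f_t$. Therefore

$$
W'(t)=\tfrac12\bigl(\|c\|^2-\|g\|^2\bigr)\quad\text{almost everywhere}. \tag{3.2}
$$

As long as $x(t)\in\mathcal D$, (A2) gives

$$
(\rho+t)\|c\|=\|p-\hat y\|\le2K_0+\Lambda\|g\|. \tag{3.3}
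$$

It follows that $W'\le4K_0^2/(\rho+t)^2$, and so $W(t)\le W(0)+4K_0^2/\rho$. Using $\hat y^Tc\ge-\frac\rho4\|c\|^2-K_0^2/\rho$, we obtain

$$
\phi(x)+\tfrac\rho4\|c\|^2+\tfrac t2\|g\|^2\le\phi_0+\tfrac34+5K_0^2/\rho\le\phi_0+\tfrac78 .
$$

With (A1), this proves (3.1). The inequalities on $\phi$ and $c$ that define $\mathcal D$ thus hold strictly, so the leg never leaves $\mathcal D$. It is also bounded on bounded time intervals.

For $t\ge T$, (3.1) implies $R\le\varepsilon$. Since $T>2\Lambda$, Lemma 3.1 shows that the nearby critical point is a minimizer and that the solution is admissible. By (2.3), no restart occurs at such a time.

If $t^*=\infty$, then $R\to0$ by (3.1) and (3.3). By (A2), continuity, and the separation of critical points, $(x,p)$ converges to one minimizer. So does $(x,y)=(x,p-\rho c)$.

At a restart point, (2.3) implies

$$
\frac1{2t}\le\|H\|\le\Lambda(1+\|p\|)\le2\Lambda^2(1+\|g\|).
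$$

With (3.1), this gives $\|g\|^2\le16\Lambda^3(1+\|g\|)$, hence $1+\|g\|\le18\Lambda^3$. The bounds on $t^*$, $R$, and $p$ follow. Finally, $y=(\rho\hat y+tp)/(\rho+t)$ is a convex combination of $\hat y$ and $p$. ∎

We next construct a merit function. Like the exact augmented Lagrangians of Di Pillo and Grippo [3], it penalizes an error in the multiplier. Our multiplier estimate is chosen to be constant near each critical point.

Let $\omega$ equal $1$ on $[0,\frac1{4\Lambda}]$, equal $0$ on $[\frac1{2\Lambda},\infty)$, and be affine in between. Summing over the critical points in $\mathcal D\times\mathbb R^m$, define

$$
\eta(x)=\sum\omega(\|x-x^*\|)\,y^*,\qquad E(z)=L^\rho(z)+\frac3{2\rho}\|y-\eta(x)\|^2 .
$$

At most one summand is nonzero at any point. Thus $\|\eta\|\le\Lambda$, and $\eta$ has Lipschitz constant at most $4\Lambda^2$. We also set $\varepsilon_1=1/(4\Lambda(\Lambda+T))\le\varepsilon$. For a solution with $x\in\mathcal D$ and $t\le T$, (A2) gives

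$$
R\le\varepsilon_1\quad\Longrightarrow\quad\max\{\|x-x^*\|,\|\hat x-x^*\|\}\le\frac1{4\Lambda}. \tag{3.4}
$$

**Lemma 3.3.** *In the setting of Lemma 3.2, each restart point satisfies $E(z)\le E(\hat z)-\frac14t^*R^2$.*

*Proof.* Put $w=p-\eta(\hat x)$ and $\hat e=\hat y-\eta(\hat x)$. Along the leg and at its restart point,

$$
\|w\|\le K_1R,\qquad\|\eta(x)-\eta(\hat x)\|\le K_1tR^2. \tag{3.5}
$$

If $R\le\varepsilon_1$, this holds because $\eta(x)=\eta(\hat x)=y^*$ by (3.4). If $R>\varepsilon_1$, it follows from the bounds $2\Lambda+\Lambda R$ and $4\Lambda^2tR$ for the two left-hand sides.

Since $(\rho+t)c=w-\hat e$ and $\rho\ge2K_1$, we have $\|c\|^2\le2\|\hat e\|^2/\rho^2+R^2/2$. By (3.2), this means

$$
W'\le2\|\hat e\|^2/\rho^2 .
$$

We integrate this inequality and from now on evaluate all quantities at the restart point. There,

$$
W=L^\rho(z)+\tfrac t2\bigl(\|g\|^2-\|c\|^2\bigr),\qquad\|\hat e\|/\rho\le\|c\|+(T+K_1)R/\rho .
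$$

Consequently,

$$
L^\rho(z)-L^\rho(\hat z)\le-\tfrac12t\|g\|^2+\tfrac52t\|c\|^2+O(tR^2/\rho). \tag{3.6}
$$

The vector $e=y-\eta(\hat x)$ equals both $\hat e+tc$ and $w-\rho c$. Hence

$$
\|e\|^2-\|\hat e\|^2\le2tc^Te\le-2t\rho\|c\|^2+2K_1tR^2 .
$$

Both $e$ and $y-\eta(x)$ have norm at most $2K_0$, so (3.5) yields

$$
\|y-\eta(x)\|^2-\|\hat e\|^2\le-2t\rho\|c\|^2+O(tR^2).
$$

Multiplying by $3/(2\rho)$ and adding (3.6) gives $E(z)-E(\hat z)\le-\frac12tR^2+O(tR^2/\rho)$. The claim follows for $\rho\ge\rho_0$. ∎

By Lemmas 3.2 and 3.3, restarts preserve the set

$$
Z=\{z\mid x\in\mathcal D,\ \|y\|\le K_0,\ E(z)\le\phi_0+\tfrac34\}.
$$

For $\rho\ge\rho_0$ we have $E\le\phi_0+\frac58$ on $Z_0$, so $Z_0\subset Z$. We also have $E\ge\phi_0-\Lambda-1$ on $Z$.

Let $z_1,z_2,\dots$ be the restart points generated from $z_0\in Z$, with stepsizes $t_j$ and residuals $R_j$. Lemma 3.3 gives

$$
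\sum_jR_j^2\le288\Lambda^5(\Lambda+2). \tag{3.7}
$$

Thus at most $K_2=\lceil288\Lambda^5(\Lambda+2)/\varepsilon_1^2\rceil$ indices satisfy $R_j>\varepsilon_1$. The other indices form at most $K_2+1$ *runs* of consecutive integers. By (3.4) and (A3), all indices of a run belong to the same critical point.

**Theorem 3.4.** *For every $z_0\in Z$, either $N$ is finite and the last leg converges to a strict local minimizer, or $N=\infty$ and the restart points converge to a saddle.*

*Proof.* The finite case is Lemma 3.2. Otherwise $R_j\to0$ by (3.7), and the last run is infinite. By (A2), $z_j$ converges to the critical point of that run. Restart points are not admissible, so Lemma 3.1 shows that the limit is a saddle. ∎

The next lemma is a two-sided version of the standard argument that derives a linear rate from a gradient inequality.

**Lemma 3.5.** *There is $b=O(\rho\log\rho)$, $b\ge2$, with the following property. If $z_0\in Z$ generates at least $k\ge b$ restarts, then $R_j\le e^{-k/b}$ for at least $k/2$ of the indices $j\le k$.*

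*Proof.* Truncate the sequence at $k$. Consider a run $j_1,\dots,j_2$ with critical point $(x^*,y^*)$, and put $E_j=E(z_j)-\phi(x^*)$. Within the run,

$$
E(z)=L^0(x,y^*)+(y-y^*)^Tc+\tfrac\rho2\|c\|^2+\tfrac3{2\rho}\|y-y^*\|^2 .
$$

Because $x$ and $x^*$ have the same active bounds, $L^0(x,y^*)-\phi(x^*)=O(R^2)$. Also $\|y-y^*\|\le(\Lambda+\rho)R$. Hence $|E_j|=O(\rho R_j^2)$.

By Lemma 3.3, there is $\beta\in(0,\frac12]$ with $1/\beta=O(\rho)$ such that

$$
E_{j-1}-E_j\ge\frac{R_j^2}{288\Lambda^5}\ge\beta|E_j|\qquad(j_1<j\le j_2). \tag{3.8}
$$

There are two cases:

* If $E_j\ge0$, all earlier values in the run are nonnegative, and $E_j\le(1+\beta)^{-(j-j_1)}E_{j_1}$.
* If $E_j<0$, all later values are negative, and $|E_j|\le(1-\beta)^{j_2-j}|E_{j_2}|$.

If $j$ has distance at least $\ell\ge1$ from both ends of its run, the first inequality in (3.8) therefore gives $R_j\le K_3\sqrt\rho\,e^{-\beta\ell/4}$, with $K_3\ge1$.

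Choose

$$
b=\frac{128(K_2+1)}\beta\log(eK_3\sqrt\rho),\qquad\ell=\Bigl\lfloor\frac k{8(K_2+1)}\Bigr\rfloor .
$$

For $k\ge b$, the estimate applies to all but $K_2+2\ell(K_2+1)\le k/2$ indices. Since $\ell\ge k/(16(K_2+1))$, its right-hand side is at most $e^{-k/b}$. ∎

## 4. Volume estimates and the number of legs

For orientation, take $C=\mathbb R$, $m=0$, and $\sigma=1$. At a restart, $t=-1/\phi''(x)$, so

$$
\hat x=x-\phi'(x)/\phi''(x).
$$

A leg is thus a Newton step taken backwards. Newton's map has vanishing derivative at a nondegenerate critical point. In general, one singular value of the inverse restart map behaves in this way.

We call a restart *plain* if $\hat x$ and $x$ have the same active bounds and $\mathbb J=\mathbb F$ at the restart point. If $C=\mathbb R^n$, every restart is plain. Fix a set of active bounds, and use the coordinates $(x_{\mathbb F},y)\in\mathbb R^d$ on the corresponding face. By (2.3), plain restarts require $\mathbb F\ne\emptyset$. We write $\operatorname{vol}$ for outer Lebesgue measure on $\mathbb R^d$.

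**Lemma 4.1.** *There is a locally Lipschitz map $\Psi:\mathbb R^d\to\mathbb R^d$ such that $\hat z=\Psi(z)$ for every plain restart on this face with $\hat z\in Z$. If $\Sigma$ is a set of such restart points with $R\le\bar R$, then*

$$
\operatorname{vol}\Psi(\Sigma)\le\rho^{2d}(1-\sigma+\bar R)\operatorname{vol}\Sigma .
$$

*Proof.* We restrict all matrices to the free variables. By (2.3), $Q_\sigma$ is positive semidefinite and singular at a plain restart.

Let $(z,t)$ and $(z',t')$ be two such restarts with $t\le t'$, and let $v$ be a unit null vector of $Q_\sigma(z,t)$. Then $(\rho+t)\|Gv\|^2\le\|H\|=O(1)$. For $\rho\ge\rho_0$, we obtain

$$
v^TQ_\sigma(z,t')v=(t'-t)\Bigl(\|Gv\|^2-\frac\sigma{tt'}\Bigr)\le-\frac{t'-t}{4T^2}.
$$

On the other hand, $Q_\sigma(z',t')\succeq0$, and (A1) gives

$$
\|Q_\sigma(z',t')-Q_\sigma(z,t')\|=O(\rho\|z'-z\|).
$$

Therefore $t'-t=O(\rho\|z'-z\|)$. The stepsize is thus a function $t=\tau(z)$ of the restart point, with Lipschitz constant $O(\rho)$.

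Extend $\tau$ to $\mathbb R^d$ with the same constant, and define

$$
V(z)=\begin{pmatrix}\nabla_{x_{\mathbb F}}L^\rho(z)\\-c(x)\end{pmatrix},\qquad\Psi(z)=z+\tau(z)V(z).
$$

At a plain restart, (2.1) says that $\hat z=\Psi(z)$, and $\|V(z)\|=R$. Wherever $\tau$ is differentiable,

$$
\Psi'=I+\tau V'+V\nabla\tau^T,\qquad V'=\begin{pmatrix}H+\rho G^TG&G^T\\-G&0\end{pmatrix}.
$$

The bounds of Lemma 3.2 and the singularity of $Q_\sigma(z,\tau(z))$ persist on the closure of $\Sigma$. There $\|\Psi'\|=O(\rho)$, and a null vector $v$ satisfies

$$
(I+\tau V')\begin{pmatrix}v\\\tau Gv\end{pmatrix}
=\begin{pmatrix}(1-\sigma)v+\tau Q_\sigma v\\0\end{pmatrix}
=\begin{pmatrix}(1-\sigma)v\\0\end{pmatrix}.
$$

The smallest singular value of $\Psi'$ is consequently at most $1-\sigma+O(\rho\bar R)$. By Rademacher's theorem, and for $\rho\ge\rho_0$, it follows that $|\det\Psi'|\le\rho^{2d}(1-\sigma+\bar R)$ almost everywhere on the closure of $\Sigma$.

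For locally Lipschitz maps and measurable sets $A$, the area formula [5] gives $\operatorname{vol}\Psi(A)\le\int_A|\det\Psi'|$. We apply this to a measurable hull of $\Sigma$ contained in its closure. ∎

**Lemma 4.2.** *Let $k\ge b$. In any cube of side at most one in $\mathbb R^d$, the points of $Z$ that can generate $k$ consecutive plain restarts on this face have outer measure at most*

$$
\rho^{5dk}\bigl(1-\sigma+e^{-k/b}\bigr)^{k/2}. \tag{4.1}
$$

*Proof.* Fix $J\subset\{1,\dots,k\}$ with $|J|=\lceil k/2\rceil$. Consider all such sequences that start in the cube and satisfy $R_j\le e^{-k/b}$ for $j\in J$. Let $\Sigma_j$ be the set of their $j$th points, so that $\Sigma_{j-1}=\Psi(\Sigma_j)$.

Each step has length $O(1)$. Thus $\Sigma_k$ lies in a cube of side $1+O(k)\le\rho^k$. We apply Lemma 4.1 $k$ times, taking $\bar R=e^{-k/b}$ for $j\in J$ and using $1-\sigma+\bar R\le\rho$ otherwise. Since $1-\sigma+e^{-k/b}<1$, this gives

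$$
\operatorname{vol}\Sigma_0\le\rho^{dk}\rho^{(2d+1)k}\bigl(1-\sigma+e^{-k/b}\bigr)^{k/2}.
$$

By Lemma 3.5, the at most $2^k$ choices of $J$ cover all sequences. Summing over them proves (4.1). ∎

Projection onto a bound can collapse volume, so we supplement the method when bounds are present. After a restart that is not plain, choose a cube of side $r$ that contains the restart point and lies in its closed face of $C\times\mathbb R^m$, with the dimension of that face. Draw the next reference point uniformly from this cube. For $C=\mathbb R^n$, this rule is never invoked. If a restart point is not unique, any measurable selection may be used.

**Theorem 4.3.** *Let Assumption 2.1 hold, and let $\rho\ge\rho_0$, $\sigma=1$, and $d=n+m$. Draw $z_0$ uniformly from a cube of side $r\le1$ contained in $Z_0$. Let $k\ge20\,bd\log\rho$ be an integer.*

*(i) If $C=\mathbb R^n$, then*

$$
\Pr(N>k)\le r^{-d}e^{-k^2/(4b)}.
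$$

*(ii) For general bounds, suppose that $r\le\rho^{-2}d^{-1/2}$ and $r\le\min_i(x_i^{\mathrm u}-x_i^{\mathrm l})$. The supplemented method almost surely makes at most $2K_2+1$ perturbations, and*

$$
\Pr\bigl(N>(2K_2+2)(k+1)\bigr)\le(2K_2+2)\,r^{-d}e^{-k^2/(4b)}.
$$

*In both cases, almost surely $N$ is finite and the last leg converges to a strict local minimizer. All statements remain true for $1-\rho^{-12d}\le\sigma<1$ if $e^{-k^2/(4b)}$ is replaced by $2^{-k}$.*

*Proof.* For $\sigma=1$, the expression (4.1) equals

$$
\exp\bigl(5dk\log\rho-k^2/(2b)\bigr)\le e^{-k^2/(4b)}.
$$

For $1-\sigma\le\rho^{-12d}$, it is at most $(\sqrt2\rho^{-d})^k\le2^{-k}$. Division by the volume $r^d$ of the cube proves (i).

For (ii), we bound the number of perturbations by induction. Suppose that at most $2K_2+1$ have occurred before leg $j$. Each has length at most $\rho^{-2}$. By the margins in (3.1), it keeps $x$ in $\mathcal D$, and it changes $E$ by $O(1/\rho)$. Together, the perturbations increase $E$ by at most $\frac18$ and $\|y\|$ by at most $1$. All reference points so far therefore lie in $Z$, and (3.7) remains valid through restart $j$.

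Now let $2\le i\le j$ and $R_{i-1},R_i\le\varepsilon_1$. By (3.4), the reference point of leg $i$ has its $x$-component within $1/(4\Lambda)+\rho^{-2}$ of both associated critical points, which must then coincide. Perturbations almost surely preserve the active bounds, so restart $i$ is plain by Lemma 3.1. Since at most $K_2$ residuals exceed $\varepsilon_1$, at most $2K_2+1$ of the first $j$ restarts are not plain. This completes the induction.

The plain restarts thus form at most $2K_2+2$ blocks, each starting at a freshly drawn point. If $N>(2K_2+2)(k+1)$, one block contains at least $k$ restarts. We apply Lemma 4.2 on its face, conditionally on the past, and take a union bound over the blocks. This proves (ii).

Letting $k\to\infty$ and applying Lemma 3.2 gives the almost sure assertion. ∎

In case (i), with probability at least $1-\delta$, we therefore have

$$
N\le1+20\,bd\log\rho+2\sqrt{b\bigl(d\log(1/r)+\log(1/\delta)\bigr)}.
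$$

Covering $Z_0$ by countably many cubes in Lemma 4.2 also shows that $N<\infty$ for almost every point of $Z_0$ when $C=\mathbb R^n$.

## 5. Sharpness of the estimates

Both examples are unconstrained, so $\rho$ has no effect on their legs.

### 5.1. The Gaussian order is attained

**Theorem 5.1.** *There is a problem in $\mathbb R^2$ satisfying Assumption 2.1, and a constant $a>0$, such that for $\sigma=1$ and a uniform start in $[-\frac14,\frac14]^2\subset Z_0$,*

$$
\Pr(N>k)\ge e^{-ak^2}\qquad\text{for all }k\ge1 .
$$

*Proof.* On a neighborhood of the square, let

$$
\phi(s,u)=\tfrac12s^2-\tfrac12u^2+s^2u-\tfrac13u^3 .
$$

Its only critical point there is the nondegenerate saddle at the origin. Extend $\phi$ to a smooth coercive Morse function. Remark 2 applies for large $\phi_0$.

The Hessian has eigenvalues $\pm\mu$, where $\mu=((1+2u)^2+4s^2)^{1/2}$. Define

$$
\Psi(x)=x+\nabla\phi(x)/\mu(x)\quad\text{on}\quad\Omega=\{(s,u)\mid0<s<s_0,\ s^2/8<u<s^2/2\},
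$$

with $s_0$ sufficiently small. In this proof, $O(\cdot)$ has absolute constants. For $(\hat s,\hat u)=\Psi(s,u)$, expansion gives

$$
\hat s=2s+O(s^3),\qquad\hat u=s^2+O(s^4),\qquad
\Psi'=\begin{pmatrix}2+O(s^2)&O(s^3)\\O(s)&2u+O(s^4)\end{pmatrix}.
$$

Thus $s<\hat s<3s$ and $\det\Psi'\ge s^2/4$. Moreover, $\Psi(s,u)\in\Omega$ whenever $s<s_0/3$.

We claim that for $(s_1,u_1)\in\Omega$, the leg from $(\hat s,\hat u)=\Psi(s_1,u_1)$ ends at $(s_1,u_1)$. Put $\lambda=1/t$ and $\mu_1=\mu(s_1,u_1)>1$. Within the square, (2.1) is equivalent to

$$
s=s(u,\lambda):=\frac{\lambda\hat s}{\lambda+1+2u},\qquad
h(u,\lambda):=\lambda(u-\hat u)-u-u^2+s(u,\lambda)^2=0 .
$$

For $\lambda\ge1$ and $|u|\le\frac14$, we have $h_{uu}=-2+O(s_1^2)<0$ and $h(-\frac14,\lambda)<0$. Furthermore,

$$
h_u=\lambda-1-2u-\frac{4s^2}{\lambda+1+2u}
$$

is the Schur complement of the positive leading entry of $Q_1$. A solution is therefore admissible exactly when $h_u>0$. By construction, $h=h_u=0$ at $(u_1,\mu_1)$.

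For every $\lambda>\mu_1$, the function $h(\cdot,\lambda)$ takes a positive value:

* For $\mu_1\le\lambda\le1.1$,
$$
h_\lambda(u_1,\lambda)\ge s_1^2\Bigl(\frac{8\lambda}{(1+\lambda)^3}-\frac78\Bigr)-O(s_1^4)>0 .
$$
Hence $h(u_1,\lambda)>0$ for $\mu_1<\lambda\le1.1$.
* For $\lambda\ge1.1$, we have $h(\frac1{20},\lambda)\ge\frac1{400}-1.1\hat u>0$.

By strict concavity, there is exactly one admissible zero for each $\lambda>\mu_1$, and it depends smoothly on $\lambda$. It tends to $\hat u$ as $\lambda\to\infty$. As $\lambda\downarrow\mu_1$, it tends to $u_1$, the only zero of $h(\cdot,\mu_1)$. This proves the claim, which also shows that $\Psi$ is injective on $\Omega$.

Let $\Omega_k$ be the part of $\Omega$ with $\frac12s_03^{-k}<s<s_03^{-k}$. Every point of $\Psi^k(\Omega_k)\subset\Omega$ generates at least $k$ restarts. By the change of variables formula,

$$
\operatorname{vol}\Psi^k(\Omega_k)\ge\Bigl(\frac{s_0^2\,9^{-k}}{16}\Bigr)^k\operatorname{vol}\Omega_k
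=\Bigl(\frac{s_0^2\,9^{-k}}{16}\Bigr)^k\,\frac7{64}s_0^3\,27^{-k}.
$$

This is at least $e^{-ak^2}$ for a suitable $a$. ∎

### 5.2. A fixed safety factor can cost exponentially many legs

We adapt the mechanism of Du et al. [4], in which each variable contracts while it waits for its predecessor to leave a saddle.

**Theorem 5.2.** *For every $\sigma\in[\frac12,1)$ there are $a,r>0$ with the following property. For each $n$, there is an unconstrained problem in $\mathbb R^n$ satisfying Assumption 2.1 with $\Lambda\le an$, for which every start in $(-r,r)^n\subset Z_0$ requires*

$$
N\ge(2^n-1)/a .
$$

*Proof.* Set

$$
\bar t=\frac{1+\sigma}2,\qquad\bar\alpha=-\log(1-\bar t),\qquad\kappa_0=1+\frac1{1-\bar t}.
$$

Choose three smooth even functions as follows.

* The function $\psi_0$ equals $-\xi^2/2$ for $|\xi|\le\frac12$ and has slope $1$ for $\xi\ge2$. Its only critical points besides zero are nondegenerate minima at $\pm1$.
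* The cutoff $\chi$ takes values in $[0,1]$, equals $1$ for $|\xi|\le\frac13$, and vanishes for $|\xi|\ge\frac12$.
* The function $\psi_1$ satisfies $\psi_1(0)=0$ and $\psi_1'(\xi)=\xi\kappa(|\xi|)$. Here $\kappa=\kappa_0$ on $[0,r]$, $\kappa'<0$ on $(r,2r)$, and $\kappa=0$ on $[2r,\infty)$.

Since $0\le\psi_1\le2\kappa_0r^2$, we can choose $r$ so small that

$$
\|\chi'\|_\infty\|\psi_1\|_\infty\le\tfrac16,\qquad
\|\chi''\|_\infty\|\psi_1\|_\infty\le1-\frac\sigma{\bar t},\qquad
\log\frac1{3r}\ge1+\bar\alpha .
$$

Define

$$
\phi(x)=\sum_{i=1}^n\psi_0(x_i)+\sum_{i=2}^n\chi(x_{i-1})\psi_1(x_i).
$$

We first verify the assumption. If $\frac13\le|x_i|\le\frac12$, then $|\partial_i\phi|\ge\frac16$. If no coordinate lies in this transition zone, the Hessian is diagonal, and each $\partial_i\phi$ equals $\psi_0'(x_i)$ or $(\psi_0+\psi_1)'(x_i)$. These two scalar functions have finitely many zeros, all simple and outside the transition zone, and are bounded away from zero at infinity. This gives (A2) and (A3) coordinatewise, with constants independent of $n$.

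Take $\phi_0$ to be a multiple of $n$ that exceeds $\phi$ on $[-1,1]^n$, which contains all critical points. Then (A1) holds with $\Lambda$ proportional to $n$. Induction over the coordinates shows that the local minimizers are the points of $\{\pm1\}^n$.

Next, consider a point of a leg, or a restart point, at which some $|x_i|\le\frac12$. For the first such index, $\partial_{ii}\phi\le-\sigma/\bar t$. Since $Q_\sigma\succeq0$, it follows that $t\le\bar t$.

Whenever $|x_i|\le\frac13$, equation (2.1) becomes

$$
\hat x_i=\bigl(1-t+t\chi(x_{i-1})\kappa(|x_i|)\bigr)x_i,
$$

where the coupling term is absent for $i=1$. Since $1-t+t\kappa_0\ge(1-t)^{-1}$ for $t\le\bar t$, we obtain

$$
|x_i|\le|\hat x_i|/(1-t)\qquad\text{if }|x_i|\le\tfrac13, \tag{5.1}
$$

$$
|x_i|\le(1-t)|\hat x_i|\qquad\text{if }|x_i|\le r\text{ and }|x_{i-1}|\le\tfrac13. \tag{5.2}
$$

We may assume $N<\infty$. The last leg then converges to a minimizer, so there is a first leg $k_i$ on which $|x_i|$ exceeds $\frac13$. Put

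$$
\alpha_i=-\sum_{j<k_i}\log(1-t_j).
$$

By (5.2) and continuity, $|x_{i+1}|<r$ on all legs before $k_i$, and $|x_{i+1}|\le re^{-\alpha_i}$ at the start of leg $k_i$. In particular, $k_{i+1}\ge k_i$. Applying (5.1) until $|x_{i+1}|=\frac13$ on leg $k_{i+1}$ gives

$$
\tfrac13\le re^{-\alpha_i}e^{\alpha_{i+1}-\alpha_i+\bar\alpha}.
$$

Hence $\alpha_{i+1}\ge2\alpha_i+1$. Likewise, (5.1) gives $\alpha_1\ge1$. We conclude that $N\bar\alpha\ge\alpha_n\ge2^n-1$. ∎

On the same problems and the same cube, Theorem 4.3 shows that $\sigma=1$ needs only polynomially many legs with probability at least $1-2^{-n}$.

## 6. Conclusion

We have shown that following each leg to the loss of definiteness makes the sequence of homotopies almost surely finite, with a strict local minimizer at its end. The number of legs is polynomially bounded with high probability and has a tail of sharp Gaussian order. Any fixed safety factor admits exponential examples. For the double saddle-point systems of [11], the relevant threshold is the loss of positive definiteness of $S_2$.

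These results count exactly traced legs. They do not bound the Newton or Krylov iterations within a leg, and they do not cover the practical algorithm of [11], which updates its reference point after each accepted pair of corrector steps. Our estimates also depend on the dimension and on the nondegeneracy margins, so we make no claim of mesh independence.
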